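# Geo-Indistinguishable Online Task Assignment in Spatial Crowdsourcing: An Inverse-Square Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dispatch platforms must assign each task at once, ideally without learning exactly where anyone is. Tao et al. do this with a mechanism that is Geo-Indistinguishable in the metric of a random tree. We show that no scheme can retain its accuracy under Geo-Indistinguishability in the Euclidean metric. Let $k$ tasks arrive in random order, and call a task missed if it gets no worker within distance $\rho$. For $1\le\epsilon\rho\le\sqrt k/167$, we construct a collinear instance of optimal cost zero on which every Euclidean $\epsilon$-Geo-Indistinguishable online scheme with an untrusted server, interactive or not, misses $\Omega(k/(\epsilon\rho)^2)$ tasks in expectation. At the top of this range, a scheme that assigns every task makes a trip of length $\Omega(\sqrt k/\epsilon)$ with probability at least $1/2$. On the same instance with $\epsilon=1$, the longest trip is with high probability $O(\log^2k)$ under the tree-based scheme, and $O(\log k)$ under an offline Euclidean scheme. We also give an online algorithm for planar Laplace reports. On instances with optimal cost zero and equally many workers and tasks, it meets the lower bound on misses up to a constant factor on a known line, and up to a factor $O(\log(2+\epsilon\rho))$ in the plane.**

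## I. Introduction

Ride-hailing and delivery services match workers to tasks by location. When the server is not trusted, users randomize their locations before sending them. The usual requirement is $\epsilon$-Geo-Indistinguishability ($\epsilon$-Geo-I) [2], which blurs a location over a distance of about $1/\epsilon$.

Tao et al. [1] propose to randomize on a Hierarchically Well-Separated Tree (HST) and to assign tasks greedily on that tree. In their experiments the method clearly beats schemes based on planar Laplace noise, both in total distance and in the number of tasks served within the workers' reach. However, their privacy theorem uses the tree distance, while the baselines are private in the Euclidean distance. Two adjacent points on opposite sides of a high-level cut of the tree receive almost no protection. The natural improvement would be a scheme with the accuracy of the tree and the privacy of the plane.

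Such a scheme looks plausible. Laplace noise exceeds $\rho$ with probability $e^{-\Omega(\epsilon\rho)}$. If every task has its own worker at the same spot, one would expect only an exponentially small fraction of trips to be longer than $\rho$. Known lower bounds for offline matching [5] are consistent with this expectation.

In this paper, we prove that the improvement is impossible. For online assignment under Euclidean Geo-I, the worst-case fraction of tasks not served within $\rho$ decays only quadratically in $\epsilon\rho$. The reason is that small confusions accumulate along a populated road. To serve the road's last task well, the server must leave a worker free near it before it arrives, and the earlier reports do not say where that is.

We make three contributions.

- For $1\le\epsilon\rho\le\sqrt k/167$, we give an instance with $k$ tasks and optimal cost zero on which every Euclidean $\epsilon$-Geo-I online scheme misses $\Omega(k/(\epsilon\rho)^2)$ tasks in expectation (Theorem 1). The untrusted server may know the whole instance except its random arrival order, and may query users repeatedly.
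- We design an online algorithm for Laplace reports (Theorem 2). With optimal cost zero and equally many workers and tasks, it matches the bound on a known line and comes within a logarithmic factor in the plane. Thus the exponent 2 is optimal.
- We show that, on a hard instance with $\epsilon=1$, the scheme of [1] has a polylogarithmic longest trip with high probability, whereas Euclidean Geo-I forces $\Omega(\sqrt k)$ with probability at least $1/2$ (Sec. V). The gap remains if the tree's budget is reduced to pay for its expected stretch.

Sec. II defines the problem. Sec. III proves the lower bound and Sec. IV presents the algorithm. Sec. V compares them with the tree-based and offline schemes. Sec. VI discusses earlier work, and Sec. VII concludes.

## II. Problem Definition

### A. Interaction Model

**Definition 1** (Instance). *An instance consists of $n$ workers and $k\le n$ tasks, together called users, at points of the Euclidean plane. Several users may share a point.*

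We write $d$ for Euclidean distance and $d(M)$ for the total length of a matching $M$. The optimal cost OPT is the least $d(M)$ over matchings that cover all tasks.

**Definition 2** (Online Scheme). *Workers are present from the start. Tasks arrive in slots $1,\dots,k$ and are identified by their slots. At any time the server may query a worker or a task that has arrived. The user replies with a message computed from its own location, its private coins and the conversation so far. Before the next slot, the server irrevocably gives the current task a free worker or rejects it.*

The server's *view* $\tau$ consists of its coins, the messages and its decisions. It learns nothing else during the run. Since users have independent coins, the view for user locations $(x_u)$ has a density

$$\prod_u p_u(\tau\mid x_u) \tag{1}$$

with respect to a measure that does not depend on the locations. Here $p_u$ is the likelihood of the messages of user $u$.

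### B. Problem Formulation

We use the objective of [3] and of the case study in [1, Sec. IV-C], with a common reach for all workers.

**Definition 3** (Missed Task). *Given a reach $\rho>0$, a task is missed if it is rejected or its worker is at true distance greater than $\rho$.*

The goal is to miss few tasks. For a scheme that never rejects, having no miss means that the longest trip is at most $\rho$.

### C. Evaluation Criteria

**Definition 4** (Euclidean Geo-I [2]). *A scheme is $\epsilon$-Geo-I if, for every user $u$, view $\tau$ and points $x,x'$,*

$$p_u(\tau\mid x)\le e^{\epsilon d(x,x')}\,p_u(\tau\mid x'). \tag{2}$$

This covers a single $\epsilon$-Geo-I report per user. It also covers adaptive queries whose budgets add up to at most $\epsilon$ per user.

The planar Laplace mechanism [2] satisfies (2). It reports $x+\eta$, where $\eta$ has density proportional to $e^{-\epsilon|\eta|}$. Its noise obeys

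$$\mathbb E|\eta|^2=6/\epsilon^2,\qquad \Pr[|\eta|>r]=\theta(\epsilon r),\quad\text{where }\theta(y)=(1+y)e^{-y}. \tag{3}$$

Our lower bound holds for a uniformly random arrival order, the model of [1]. Our upper bounds hold for every order.

## III. A Chain-Based Lower Bound

### A. Overview

The hard instance consists of chains of heavily populated sites (Sec. III-B). We first show that every private scheme can be simulated from one fixed report per task (Sec. III-C). We then show that these reports hide the site of a chain's last task (Sec. III-D). Finally, a server that misses no task of a chain must have predicted that site (Sec. III-E).

### B. Construction of Chains

Given $k$, $\epsilon$ and $\rho$, put

$$R=\lfloor\epsilon\rho\rfloor,\qquad L=4(2R+1),\qquad\lambda=192L,\qquad J=\Big\lfloor\frac{k}{\lambda L}\Big\rfloor=\Big\lfloor\frac{k}{3072(2R+1)^2}\Big\rfloor .$$

A *chain* has sites $1,\dots,L$, placed along a line at spacing $1/\epsilon$. Each site holds $\lambda$ workers and $\lambda$ tasks.

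The instance $I(k,\epsilon,\rho)$ has $J$ chains and one spare site on a common line, separated by gaps of length $\rho+1/\epsilon$. The spare site holds the remaining $k-J\lambda L$ tasks and equally many workers. Thus $n=k$ and $\mathrm{OPT}=0$.

### C. Reduction to a Fixed Mechanism

The *signal* of a task at site $i$ equals $i$ with probability $1/2$, and each of $i-\frac12$ and $i+\frac12$ with probability $1/4$. Given the sites, signals are independent.

Fix which slots belong to which chain and which belong to the spare site. Let $x=(x_s)$ list the sites of the tasks in the chain slots. For an arbitrary such list, let $P_x$ be the law of the view.

**Lemma 1.** *For every $\epsilon$-Geo-I online scheme there are probability laws $Q_z$ on views, indexed by lists of signals $z$, with two properties.*

1. *Drawing the signals $z$ from $x$, and then a view from $Q_z$, produces the law $P_x$.*
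2. *Under $Q_z$, the law of the view before slot $s$ depends only on the signals of earlier slots.*

*Proof.* For a real function $p$ on $\{1,\dots,L\}$, set $p(0)=p(1)$ and $p(L+1)=p(L)$. Define a function $\Lambda p$ on signals by

$$\Lambda p\big(i+\tfrac12\big)=\frac{p(i)+p(i+1)}2\quad(0\le i\le L),$$

$$\Lambda p(i)=\frac32p(i)-\frac{p(i-1)+p(i+1)}4\quad(1\le i\le L).$$

The operator $\Lambda$ is linear, preserves constants, and satisfies

$$\tfrac12\Lambda p(i)+\tfrac14\Lambda p\big(i-\tfrac12\big)+\tfrac14\Lambda p\big(i+\tfrac12\big)=p(i). \tag{4}$$

If $p\ge0$ and $p(i\pm1)\le e\,p(i)$ for all $i$, then $\Lambda p\ge0$, because $e<3$.

For an event $E$, apply $\Lambda$ in every coordinate to the function $x\mapsto P_x(E)$, and call the result $Q_z(E)$. Each $Q_z$ is a finite linear combination of the measures $P_x$. It has total mass one because $\Lambda$ preserves constants.

By (1), the density of $Q_z$ is $\prod_s\big(\Lambda p_s(\tau\mid\cdot)\big)(z_s)$ times the factors of the workers and the spare tasks. This is nonnegative by (2), since adjacent sites are $1/\epsilon$ apart. Hence $Q_z$ is a probability law.

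Property 1 follows by applying (4) in every coordinate. If $E$ is determined before slot $s$, then $P_x(E)$ is constant in each $x_{s'}$ with $s'\ge s$. So $Q_z(E)$ is constant in each such $z_{s'}$, which is property 2. □

### D. Hiding the Last Task

Remove one task from site $h$ of a chain, and list the signals of the other $\lambda L-1$ tasks in uniformly random order. Call the law of this list $\mathcal D_h$.

**Example 1.** *Consider a toy chain with $L=3$ and $\lambda=2$, and suppose the five signals are $1,\frac32,2,\frac52,3$. If the two half-integers came from sites 1 and 2, the absent task is at site 3. If they came from sites 2 and 3, it is at site 1. Reattributing one signal between each pair of adjacent sites moves the absent task across the whole chain.*

The next lemma shows that the statistical costs of these reattributions add in squares.

**Lemma 2.** *For every $h$, the total variation distance between $\mathcal D_h$ and $\mathcal D_1$ is at most $\sqrt{12L/\lambda}$.*

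*Proof.* Given its histogram, the list is uniformly ordered. It therefore suffices to compare histograms.

Let $(A_i,B_i,V_i)$ count the tasks of site $i$ with signals $i+\frac12$, $i-\frac12$ and $i$. The histogram has entry $V_i$ at $i$ and entry $A_i+B_{i+1}$ at $i+\frac12$, where $A_0=B_{L+1}=0$. Let $\mathsf M_m$ be the multinomial law with $m$ trials and probabilities $(\frac14,\frac14,\frac12)$. The triples are independent. Their law is $\mathsf M_{\lambda-1}$ at site $h$ and $\mathsf M_\lambda$ elsewhere.

We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It is a metric, it is at least the total variation distance, and its square is subadditive over product measures.

Put $a=(1,0,0)$ and $b=(0,1,0)$. The translate $\mathsf M_{\lambda-1}+a$ has density $4A/\lambda$ with respect to $\mathsf M_\lambda$, where $A$ is the first coordinate. Since $(\sqrt y-1)^2\le(y-1)^2$ for $y\ge0$,

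$$H^2(\mathsf M_{\lambda-1}+a,\ \mathsf M_\lambda)\le\operatorname{Var}(4A/\lambda)=3/\lambda. \tag{5}$$

The same holds with $b$ in place of $a$.

Let $h>1$. For each $1\le i<h$, subtract $a$ from triple $i$ and add $b$ to triple $i+1$. The histogram is a linear function of the triples and is unchanged. The new triples are independent random elements of $\mathbb Z^3$. They compare with the triples behind $\mathcal D_1$ as follows.

| Site | New law | Law behind $\mathcal D_1$ |
|---|---|---|
| $1$ | $\mathsf M_\lambda-a$ | $\mathsf M_{\lambda-1}$ |
| $1<i<h$ | $\mathsf M_\lambda-a+b$ | $\mathsf M_\lambda$ |
| $h$ | $\mathsf M_{\lambda-1}+b$ | $\mathsf M_\lambda$ |
| $i>h$ | $\mathsf M_\lambda$ | $\mathsf M_\lambda$ |

By (5), the first and third rows have $H\le\sqrt{3/\lambda}$. In the second row, passing through $\mathsf M_{\lambda-1}+b$ gives $H\le2\sqrt{3/\lambda}$. The two product laws therefore have $H^2\le12L/\lambda$. Mapping triples to histograms cannot increase total variation. □

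### E. Number of Missed Tasks

**Theorem 1.** *Run any $\epsilon$-Geo-I online scheme on $I(k,\epsilon,\rho)$ in uniformly random order. The scheme may depend on the instance. Then*

$$\mathbb E[\text{number of missed tasks}]\ge J/2,\qquad\Pr[\text{no task is missed}]\le2^{-J}.$$

*If $1\le\epsilon\rho\le\sqrt k/167$, then $J\ge\lfloor k/(167\epsilon\rho)^2\rfloor\ge1$, so $J=\Omega(k/(\epsilon\rho)^2)$.*

*Proof.* Condition on which slots belong to which chain. The orders within the chains are then independent and uniform. Number the chains in the order of their last slots. By Lemma 1, we may generate the view by drawing the signals first.

Let $h_j$ be the site of the last task of chain $j$, and let $Z_j$ list the signals of its other tasks. The site $h_j$ is uniform, and given $h_j=h$ the list $Z_j$ has law $\mathcal D_h$. Define

$$m_j=\max_{1\le y\le L}\Pr\big[\,|h_j-y|\le R\ \big|\ Z_j\big],$$

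and let $y(Z_j)$ attain the maximum. Since $\sqrt{12L/\lambda}=1/4$, Lemma 2 gives

$$\mathbb E\,m_j\le\frac1L\sum_{h=1}^L\Big(\Pr_{Z\sim\mathcal D_1}\big[|h-y(Z)|\le R\big]+\frac14\Big)\le\frac{2R+1}L+\frac14=\frac12. \tag{6}$$

Let $\tau_j$ be the view just before the last slot of chain $j$. Let $\hat h_j$ be the site of the leftmost worker of chain $j$ that is free at that time, or $1$ if there is none. This is a function of $\tau_j$. Let $E_j$ be the event $|\hat h_j-h_j|\le R$.

Suppose no task of chain $j$ is missed. Workers outside the chain are out of reach, so its $\lambda L$ tasks use exactly its $\lambda L$ workers. Just before the last task arrives, exactly one of these workers is free, and that worker is within distance $\rho$ of the task. Hence $E_j$ occurs.

By property 2 of Lemma 1, $\tau_j$ is generated from $Z_1,\dots,Z_J$ and the last signals of chains $1,\dots,j-1$. The chains are independent. So, given $Z_1,\dots,Z_J$, the site $h_j$ is independent of $(\tau_j,h_1,\dots,h_{j-1})$, and

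$$\Pr[E_j\mid Z_1,\dots,Z_J,\tau_j,h_1,\dots,h_{j-1}]\le m_j. \tag{7}$$

By (6) and (7), each chain contains a miss with probability at least $1/2$. This proves the first inequality.

The conditioning in (7) determines $E_1,\dots,E_{j-1}$, and the variables $m_j$ are independent. Therefore $\Pr[E_1\cap\dots\cap E_J]\le\mathbb E\prod_jm_j\le2^{-J}$, which proves the second.

Finally, $\epsilon\rho\ge1$ implies $3072(2R+1)^2\le27648(\epsilon\rho)^2\le(167\epsilon\rho)^2$. □

Taking the largest $\rho$ in this range gives a bound on the longest trip.

**Corollary 1.** *Let $k\ge167^2$ and $\rho=\sqrt k/(167\epsilon)$. On $I(k,\epsilon,\rho)$ in random order, every $\epsilon$-Geo-I online scheme that assigns all tasks makes a trip longer than $\rho$ with probability at least $1/2$.*

**Weaker Privacy Requirements.** When each task reports only once, much less than (2) is needed.

**Corollary 2.** *Suppose each task sends one report from a mechanism $\mathcal M$ chosen before the first arrival. Suppose that, for every value of the server's coins, $\mathcal M(x)$ and $\mathcal M(x')$ are within total variation $1/2$ whenever $d(x,x')=1/\epsilon$. Then the conclusions of Theorem 1 hold.*

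*Proof.* Only Lemma 1 needs replacing. Within a chain, let $Q_{i+1/2}$ be the measure $\min\{\mathcal M(i),\mathcal M(i+1)\}$, normalized to mass one. At the ends put $Q_{1/2}=\mathcal M(1)$ and $Q_{L+1/2}=\mathcal M(L)$.

Each minimum has mass at least $1/2$, so $Q_{i\pm1/2}\le2\mathcal M(i)$. Hence $Q_i=2\mathcal M(i)-\frac12(Q_{i-1/2}+Q_{i+1/2})$ is a probability law. Moreover, $\mathcal M(i)=\frac12Q_i+\frac14Q_{i-1/2}+\frac14Q_{i+1/2}$, so each report can be generated from its task's signal. □

Gaussian or bounded noise at a comparable scale therefore does not escape the bound.

## IV. A Grid-Based Solution

### A. Overview

Every user sends one planar Laplace report, so the scheme is $\epsilon$-Geo-I. The server labels each report with a nearby grid vertex and matches users with equal labels.

Rounding each report to its nearest vertex would let noise carry whole users across a cell boundary. We instead round *running sums* along grid edges, as in systematic sampling [9]. To move reports onto the edges, we use the radial projection from the deformation theorem of Federer and Fleming [8].

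### B. Task Assignment on the Grid

Lay a uniformly shifted square grid of side $\Delta=\rho/4$, with edges directed rightward and upward. For a point $x$ other than a cell center, let $\Pi(x)$ be its radial projection from the center of its cell to the cell boundary. The map $\Pi$ is continuous away from the centers.

Almost surely, the projection of each report $x$ is interior to an edge $e(x)$. Let $\phi(x)\in(0,1)$ be its distance from the tail of that edge, divided by $\Delta$. Write $[y]=\lfloor y+\frac12\rfloor$, applied coordinatewise to vectors.

**Algorithm 1:** Task assignment by running sums.

```
input : worker reports, then task reports one at a time
output: a matching
1  c[e] ← 0 for every edge e
2  for each worker report x do
3      add φ(x) to c[e(x)]
4      label x with the head of e(x) if the rounded value of c[e(x)]
         changed, and with its tail otherwise
5  for each arriving task report x do
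6      subtract φ(x) from c[e(x)]
7      label x by the rule of line 4
8      assign any free worker with the same label; reject if none
```

If all users lie on a known line, we project the reports orthogonally onto it, use a one-dimensional grid, and take $\Pi$ to be the identity.

**Example 2.** *On an edge $[0,1]$, two workers report $0.45$ and $0.48$, and two tasks report $0.55$ and $0.52$. Nearest-vertex rounding would reject both tasks. In Alg. 1 the counter takes the values $0.45,\,0.93,\,0.38,\,-0.14$. The labels are $0,1,1,0$, and both tasks are assigned.*

**Complexity Analysis.** Storing the counters and worker lists in hash tables gives expected $O(1)$ time per user and $O(n+k)$ space.

### C. Effectiveness of Task Assignment

Let $\gamma$ be a polygonal path that avoids the cell centers. Define a vector $g(\gamma)$ indexed by edges: its entry at $e$ is the net signed distance that $\Pi\circ\gamma$ travels along $e$, divided by $\Delta$. It is additive under concatenation of paths and changes sign under reversal.

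**Lemma 3.** *Let $M$ be any matching between tasks and workers. For each pair $i\in M$, let $\gamma_i$ be such a path from the task's report to the worker's report, and put $G=\sum_ig(\gamma_i)$. Then Alg. 1 rejects at most $k-|M|+\|[G]\|_1$ tasks.*

*Proof.* Let $\mu(v)$ be the number of workers minus the number of tasks with label $v$. The number of rejections is $\sum_v\max\{0,-\mu(v)\}$.

Let $\partial$ be the linear map that sends an edge to the indicator of its head minus the indicator of its tail. For a report $x$, let $o(x)$ be the indicator of the tail of $e(x)$, and let $f(x)$ be $\phi(x)$ times the indicator of $e(x)$. The changes in the rounded counters telescope, so

$$\mu=\sum_{\text{workers}}o(x)-\sum_{\text{tasks}}o(x)+\partial[c],\qquad c=\sum_{\text{workers}}f(x)-\sum_{\text{tasks}}f(x). \tag{8}$$

Thus $\mu$ does not depend on the order of the reports. By (8), one more worker increases $\mu$ by one at a single vertex, and one more task decreases it by one at a single vertex. So the users outside $M$ add at most $k-|M|$ rejections, and we may assume that all users are in $M$.

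Let $\gamma_i$ run from $x$ to $y$. Walk from the tail of $e(x)$ to $\Pi(x)$, follow $\Pi\circ\gamma_i$, and then walk back from $\Pi(y)$ to the tail of $e(y)$. This walk joins two vertices. Its net traversal vector $f(x)+g(\gamma_i)-f(y)$ is therefore integral, and $\partial$ maps it to $o(y)-o(x)$.

Summing over $i$ shows that $G-c$ is integral and that $\partial(G-c)$ equals the first two terms in the formula for $\mu$. Hence

$$\mu=\partial(G-c+[c])=\partial[G].$$

The negative part of $\partial[G]$ has mass at most $\|[G]\|_1$. □

**Lemma 4.** *For a fixed segment $\sigma$ of length $\ell>0$, averaging over the grid shift gives*

$$\mathbb E\|g(\sigma)\|_1\le\frac{5\ell}\Delta,\qquad\mathbb E\|g(\sigma)\|_1^2\le\frac{\pi\ell^2}{\Delta^2}\Big(36+8\ln^+\frac\Delta\ell\Big),$$

*where $\ln^+y=\max\{0,\ln y\}$.*

*Proof.* Let $r(x)$ be the distance from $x$ to the nearest cell center. Take that center as the origin and suppose, by symmetry, that $x_1\ge|x_2|$. The position of $\Pi(x)$ along its edge, in units of $\Delta$, is $\frac12+\frac{x_2}{2x_1}$. Its gradient has norm $|x|/(2x_1^2)\le1/|x|$. Hence

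$$\|g(\sigma)\|_1\le\int_\sigma\frac{|dx|}{r(x)}. \tag{9}$$

For fixed $x$, the variable $r(x)$ has density at most $2\pi r/\Delta^2$ on $[0,\Delta/\sqrt2]$. So $\mathbb E[1/r(x)]\le\sqrt2\pi/\Delta<5/\Delta$, which gives the first bound.

Within one cell, the projection of a segment moves monotonically over at most half of the boundary. Each cell therefore contributes at most $2$ to $\|g(\sigma)\|_1$. Almost surely $\sigma$ meets at most $2\lceil\ell/\Delta\rceil+1$ cells. If $\ell>\Delta$, this gives $\|g(\sigma)\|_1\le10\ell/\Delta$, and the second bound follows.

If $\ell\le\Delta$, it gives $\|g(\sigma)\|_1\le6$. Let $r_0$ be the value of $r$ at the midpoint of $\sigma$. The event $r_0<\ell$ has probability at most $\pi\ell^2/\Delta^2$. Otherwise $r\ge r_0/2$ on $\sigma$, and (9) gives $\|g(\sigma)\|_1\le2\ell/r_0$. Thus

$$\mathbb E\|g(\sigma)\|_1^2\le\frac{36\pi\ell^2}{\Delta^2}+\int_\ell^\Delta\frac{4\ell^2}{r^2}\cdot\frac{2\pi r}{\Delta^2}\,dr,$$

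which is the second bound. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every instance, every arrival order and every matching $M$ between tasks and workers, the expected number of tasks missed by Alg. 1 is at most*

$$k-|M|+\frac{80\,d(M)}\rho+\frac{Ck\ln(2+\epsilon\rho)}{(\epsilon\rho)^2}+(n+k)\,\theta(\epsilon\rho/4).$$

*If the users lie on a known line, the factor $\ln(2+\epsilon\rho)$ can be dropped.*

*Proof.* A report lies in the triangle spanned by its cell center and its edge, so it is within $\Delta$ of its label. An assigned pair is therefore within reach unless one of its two noise vectors is longer than $\rho/4$. By (3), the last term bounds the expected number of such pairs. It remains to count rejections.

Let pair $i\in M$ consist of a task $t_i$ with noise $\eta_i'$ and a worker $w_i$ with noise $\eta_i$. Take $\gamma_i$ to be the two-segment path

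$$t_i+\eta_i'\ \longrightarrow\ w_i+\eta_i'\ \longrightarrow\ w_i+\eta_i .$$

Almost surely it avoids the centers. Write $G=Y+X$, where $Y$ collects the first segments and $X$ the second. The first segment has length $d(t_i,w_i)$, and the grid is independent of the noise. So Lemma 4 gives $\mathbb E\|Y\|_1\le5d(M)/\Delta$.

Let $\sigma_i$ be the second segment. Given the grid, the vectors $g(\sigma_i)$ are independent. They have mean zero, because exchanging $\eta_i$ and $\eta_i'$ reverses $\sigma_i$. The length $\ell$ of $\sigma_i$ satisfies $\mathbb E\ell^2=12/\epsilon^2$. Also,

$$\ell^2\ln^+(\Delta/\ell)\le\ell^2\ln^+(\epsilon\Delta)+\ell^2\ln^+\frac1{\epsilon\ell}\le\ell^2\ln^+(\epsilon\Delta)+\frac1{\epsilon^2}.$$

Lemma 4 now yields

$$\mathbb E\|X\|_2^2=\sum_i\mathbb E\|g(\sigma_i)\|_2^2=O\Big(\frac{k\ln(2+\epsilon\rho)}{(\epsilon\rho)^2}\Big). \tag{10}$$

For real $x,y$ we have $|[x+y]|\le16x^2+4|y|$. Indeed, the left side vanishes if $|x+y|<\frac12$. Otherwise it is at most $2|x+y|\le4\max\{|x|,|y|\}$. When $|x|$ is the maximum, it is at least $\frac14$, so $4|x|\le16x^2$.

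Summing over edges gives $\mathbb E\|[G]\|_1\le16\,\mathbb E\|X\|_2^2+4\,\mathbb E\|Y\|_1$, and Lemma 3 completes the proof in the plane.

On a line, Lemma 3 is unchanged and $\|g(\sigma)\|_1=\ell/\Delta$. The same argument with the projected noise gives (10) without the logarithm. □

**Corollary 3.** *Consider instances with $n=k$ and $\mathrm{OPT}=0$, and let $1\le\epsilon\rho\le\sqrt k/167$. The best worst-case expected number of misses of an $\epsilon$-Geo-I online scheme is $\Theta(k/(\epsilon\rho)^2)$ on a known line. In the plane it is $\Omega(k/(\epsilon\rho)^2)$ and $O(k\log(2+\epsilon\rho)/(\epsilon\rho)^2)$. These bounds hold for both random and adversarial order.*

*Proof.* Combine Theorem 1 with Theorem 2 for an optimal $M$, using $\theta(y)=O(y^{-2})$. □

## V. Comparison with Tree-Based and Offline Assignment

### A. The Tree-Based Scheme

We use the following properties of Algorithms 1, 2 and 4 of [1]. We do not use the competitive ratio stated there.

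- The tree is built on $N$ predefined points at mutual distances at least $1$. Its depth is $D=\lceil\log_2(2\,\mathrm{diam})\rceil$. After padding it is complete and $c$-ary, with $c\le N$.
- The real points below a node of level $i$ have Euclidean diameter at most $2^{i+1}$.
- With budget $\epsilon'$, a leaf whose least common ancestor with the true leaf has level $i\ge1$ is reported with probability at most $e^{-\epsilon'(2^{i+2}-4)}$.
- Each task gets a free worker whose report is closest to its own in the tree.

**Theorem 3.** *Suppose $n=k$, $\mathrm{OPT}=0$ and all users are at predefined points. For every $\rho\ge4$ and every arrival order, the scheme of [1] makes a trip longer than $\rho$ with probability at most $2kN^De^{-\epsilon'\rho}$.*

*Proof.* Choose $j$ with $2^{j+1}\le\rho<2^{j+2}$. The claim is trivial if $j\ge D$. For $i>j$ we have $2^{i+2}-4>2\rho-4\ge\rho$. There are at most $N^D$ leaves, so a report leaves its user's level-$j$ subtree with probability at most $N^De^{-\epsilon'\rho}$.

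Suppose none of the $2k$ reports does so. Each level-$j$ subtree then has equally many worker reports and task reports. The greedy rule always finds a free worker in the task's own subtree, and that worker is within distance $2^{j+1}\le\rho$. □

Take the instance of Corollary 1 with $\epsilon=1$, and use its sites as the predefined points. Both $N$ and the diameter are $O(k)$. With $\epsilon'=1$, the longest trip is $O(\log^2k)$ with probability at least $1-1/k$.

The tree distance satisfies $\mathbb E\,d_T(x,y)\le O(\log N)\,d(x,y)$ [4]. A suitable budget $\epsilon'=\Theta(1/\log k)$ therefore makes the privacy exponent $\epsilon'd_T(x,y)$ at most $d(x,y)$ *on average over the tree*. Even then the longest trip is $O(\log^3k)$ with probability at least $1-1/k$. By Corollary 1, requiring that exponent for every outcome of the server's coins forces $\Omega(\sqrt k)$ with probability at least $1/2$, whatever the mechanism and the assignment rule.

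### B. Offline Assignment

Again let $n=k$ and $\mathrm{OPT}=0$. Suppose the server waits for all Laplace reports and chooses a perfect matching that minimizes the longest reported distance.

With probability at least $1-2k\,\theta(\epsilon\rho/4)$, every noise vector has length at most $\rho/4$. The zero-cost matching then has reported distances at most $\rho/2$, and so does the chosen matching. All its true distances are therefore at most $\rho$.

**Summary of Results.** Table I collects the bounds. The upper bounds in its last two rows follow from Theorem 2 and Markov's inequality.

TABLE I: Worst-case reach needed to miss no task with probability $3/4$, for $n=k$, $\mathrm{OPT}=0$, $\epsilon\le1$ and large $k$.

| Privacy metric | Assignment | Reach |
|---|---|---|
| none | online | $0$ |
| Euclidean | offline | $O(\log k/\epsilon)$ |
| tree, users at predefined points [1] | online | $O((\log k+D\log N)/\epsilon)$ |
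| Euclidean | online, known line | $\Theta(\sqrt k/\epsilon)$ |
| Euclidean | online, plane | $\Omega(\sqrt k/\epsilon)$ and $O(\sqrt{k\log k}/\epsilon)$ |

## VI. Related Work

**Online Metric Matching.** Without privacy, total distance has been studied for deterministic algorithms [10], for randomized algorithms on HSTs [11] and in random order [12]. The longest trip is the objective of online bottleneck matching [13]. The lower bounds in this literature are multiples of the optimum. They say nothing about our instances, which a non-private greedy algorithm serves at no cost.

**Privacy-Preserving Task Assignment.** Geo-I has been applied to online assignment with limited reach [3], to vehicle and batch assignment [14], [15], and to online assignment through a graph-based approach [16]. For offline matching under metric privacy, Hu, Nguyen and Rahimian [5] determine the optimal excess total cost, which is $\Theta(k/\epsilon)$ in the plane. They name online arrivals as a direction for future work. Lower bounds for matching with private edge weights appear in [17], [18]. All of these lower bounds hold for offline algorithms, so by Sec. V-B they cannot yield Corollary 1.

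The closest work is [1], whose untrusted server and random arrival order we adopt. Our results are consistent with its privacy theorem, which concerns the tree metric. We know of no earlier polynomial lower bound on the longest trip in this setting.

**Techniques.** For one-bit inputs, Kairouz, Oh and Viswanath [6] show that non-interactive randomized response dominates interactive private protocols. Lemma 1 is an analogue for inputs on a path.

Random arrival acts as a shuffler [19]. Splitting reports into shared components follows the blanket and clone analyses of shuffling [20], [7], which were extended to metric privacy in [21]. Those general bounds grow exponentially with the local privacy loss across the domain, so they need $e^{\Omega(L)}$ users to hide a move along our chain. Lemma 2 uses the intermediate sites to do so with $O(L^2)$ users.

Hiding a deleted point by shifting others along a path also appears in the work of Peres and Sly [22] on perturbed lattices. The scale $\sqrt k$ is familiar from locally private summation [23]. In our instance, however, the multiset of inputs is public and only their order is secret.

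## VII. Conclusion

We have shown that tree-based online task assignment cannot be upgraded to Euclidean Geo-Indistinguishability without a large loss in worst-case accuracy. For $1\le\epsilon\rho\le\sqrt k/167$, an untrusted server must miss $\Omega(k/(\epsilon\rho)^2)$ tasks in expectation on an instance of optimal cost zero. For such instances with equally many workers and tasks, rounding running sums of Laplace reports attains this rate on a known line. In the plane a factor $O(\log(2+\epsilon\rho))$ separates our two bounds, and we have not determined whether it is necessary. We have also made no attempt to optimize the constants.
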